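# THE STRONGEST $k$-TH ORDER NECESSARY CONDITION FOR METRIC SUBREGULARITY OF $C^k$ CONIC SYSTEMS IS UNDECIDABLE FOR $k\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A necessary condition of order $k$ for metric subregularity is best possible if it rejects every Taylor polynomial that belongs to no subregular system. Fix $k\ge2$ and a nonpolyhedral closed convex cone $K$ that has interior points and is semialgebraic over $\mathbb Q$, for instance the Lorentz cone in $\mathbb R^3$. We consider $C^k$ systems with arbitrarily many variables, $K$-constraints and scalar inequalities, and with one equation. We prove that no algorithm implements the best possible condition for this class, even if it need only terminate when it rejects. The examples have a three-dimensional critical cone, satisfy Gfrerer's second order necessary conditions, and are compatible with directional subregularity in each single direction.

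**Key words.** Metric subregularity, conic constraints, second order conditions, undecidability

**AMS subject classifications.** 49J53, 90C31, 03D35, 14P10

## 1. Introduction.

Let $C$ be a closed convex cone in a finite dimensional space, and let $g$ be a mapping with $g(0)=0$. The system $g(x)\in C$ is *metrically subregular* at the origin, briefly *subregular*, if for some $\kappa>0$ and all $x$ near $0$
$$\operatorname{dist}(x,g^{-1}(C))\le\kappa\operatorname{dist}(g(x),C).\tag{1.1}$$
It is subregular *in the direction* $u\ne0$ if (1.1) holds for all small $x$ with $x/\|x\|$ near $u/\|u\|$, cf. [8].

Gfrerer [7, Thm. 3.4] proved necessary and sufficient second order conditions for (1.1) that differ mainly in the strictness of one inequality. Later work gave directional versions [8], further second order consequences of directional subregularity [9], and sufficient conditions of higher order [1]. We ask how far the necessary condition can be strengthened.

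Let $g$ be a polynomial mapping of degree at most $k$. A $C^l$ *realization* of $g$, where $l\ge k$, is a $C^l$ mapping defined near $0$ whose Taylor polynomial of order $k$ is $g$. The strongest necessary condition of order $k$ for $C^l$ data is that $g$ has some subregular $C^l$ realization. We study it for
$$C=K^{n_1}\times\mathbb R_+^{n_2}\times\{0_{\mathbb R}\},\tag{1.2}$$
where $K$ is a fixed cone as in the abstract and $n_1,n_2$ and the number of variables are arbitrary.

Theorem 4.2 shows that this condition is undecidable whenever $2\le k\le l\le2k-2$. This covers second order cone and semidefinite constraints with $C^2$ data. Thus every computable necessary condition for this class can be strictly improved. The same examples show that no condition that examines directions one at a time is best possible, whether or not it is computable.

The obstruction is topological. In our examples, subregularity forces an exact identity between the unknown Taylor remainders. The abnormal multipliers at nearby feasible points then form an almost continuous field over the critical directions. This field must satisfy linear equations encoded in the Taylor polynomial, and we arrange that it exists precisely when a given loop is contractible.

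The undecidability of such extension problems is classical, see [3]. The closest application we know is that of Franek and Krčál [6] to robust solvability of equations. Restrictions on Taylor polynomials that come from vanishing on a set are studied by Fefferman and Shaviv [5]. Neither paper concerns subregularity. Our main task is to produce an arbitrary obstruction of this kind from one fixed convex cone, although every constraint function has an unknown remainder.

## 2. Preliminaries.

Throughout, $k\ge2$ is fixed, $d:=k-1$ and $Q_\lambda:=[-\lambda,\lambda]^2$. "Smooth" means $C^\infty$. We use standard facts on semialgebraic sets [2] and Tarski's decision procedure for the real field [15].

ASSUMPTION 1. *$K$ is a closed convex cone with nonempty interior. It is semialgebraic over $\mathbb Q$ and not polyhedral.*

A *$K$-system* is a system $g(x)\in C$, where $C$ has the form (1.2) and $g$ is a polynomial mapping of degree at most $k$ with rational coefficients and $g(0)=0$.

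After a rational linear change of coordinates, $(1,0)\in\operatorname{int}K\subset\mathbb R\times\mathbb R^e$. Then
$$K=\{(y,r)\mid\varphi(r)\le y\},\qquad\varphi(r)=\max_{\omega\in\Omega}\langle\omega,r\rangle,$$
where $\Omega$ is compact and convex, but not a polytope. Each subdifferential $\partial\varphi(r)$ is a face of $\Omega$. Let $E$ be the closure of the set of extreme points of $\Omega$. For the Lorentz cone in $\mathbb R^3$, $E$ is a circle.

The first lemma isolates a curved piece of $E$ by linear equations. With $V$ as in the lemma, a mapping is called *admissible* if it is the composition of a smooth $V$-valued mapping with $\nabla\varphi$.

LEMMA 2.1. *Under Assumption 1 there exist*

- *an open set $V$ on which $\varphi$ is smooth, and a compact set $E_0\subset E$ near which $E$ is a smooth manifold,*
- *rational vectors $\rho^0,\rho^1,\rho^2$, a rational number $c$, a rational affine subspace $L$ and rational affine functions $\iota,\tau,\xi$ on $\mathbb R^e$,*
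- *a smooth function $\psi$ on $[-1,1]$, semialgebraic over $\mathbb Q$, with $\psi''(0)\ne0$,*

*such that the following statements hold.*

*(a) For $|\lambda|\le2$ we have $\rho(\lambda):=\rho^1+\lambda\rho^2\in V$, and $b(\lambda):=\nabla\varphi(\rho(\lambda))$ is the only critical point of $\langle\rho(\lambda),\cdot\rangle|_E$ in $E_0$. The function $\iota\circ b$ is strictly increasing, and its range on $[-\frac12,\frac12]$ contains $[-1,1]$.*

*(b) If $\omega,\omega'\in E$ satisfy*
$$\langle\rho^0,\omega+\omega'\rangle=2c,\tag{2.1}$$
*then $\omega$ is interior to $E_0$ relative to $E$. If also $\omega\in L$ and $|\tau(\omega)|\le1$, then $\xi(\omega)=\psi(\tau(\omega))$.*

*(c) There are admissible mappings $b'$ on $[-2,2]$ and $\Gamma,\Gamma'$ on $[-1,1]$ such that the pairs $(b,b')$ and $(\Gamma,\Gamma')$ satisfy (2.1), $\Gamma(\lambda)\in L$ and $\tau(\Gamma(\lambda))=\lambda$. (The primes do not denote derivatives.)*

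*Proof.* The function $\varphi$ is smooth on a dense open semialgebraic set. Its gradients there form a semialgebraic set $Z$ of exposed points with support function $\varphi$. Hence $\Omega=\operatorname{conv}\operatorname{cl}Z$ and $E=\operatorname{cl}Z$. Since $E$ is infinite, there is $\omega^0=\nabla\varphi(\rho^0)\in Z$ near which $E$ is a manifold of positive dimension. By continuity we may take $\rho^0$ rational.

Choose a coordinate projection $\pi$ that is a chart of $E$ near $\omega^0$, with inverse $v\mapsto\omega(v)$. For $r$ near $\rho^0$, the point $v(r):=\pi\nabla\varphi(r)$ satisfies $D\omega(v(r))^*r=0$. Differentiation at $\rho^0$ gives
$$H\,Dv(\rho^0)=-D\omega(v(\rho^0))^*,$$
where $H$ is the Hessian of $\langle\rho^0,\omega(\cdot)\rangle$. The right side is surjective, so $H$ is invertible and $Dv(\rho^0)$ is surjective.

By the implicit function theorem there are a compact neighborhood $E_0$ of $\omega^0$ in the chart domain and an open ball $V$ around $\rho^0$ with two properties. The mapping $\nabla\varphi:V\to E$ is a submersion with values in $E_0$. For $r\in V$, the point $\nabla\varphi(r)$ is the only critical point of $\langle r,\cdot\rangle|_E$ in $E_0$. We take $E_0$ to be the intersection of $E$ with a rational ball.

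Since $\omega^0$ is the unique maximizer of $\langle\rho^0,\cdot\rangle$ on $E$, the first assertion of (b) holds for all $c<\varphi(\rho^0)$ close to $\varphi(\rho^0)$. Choose such a rational $c$ of the form $\langle\rho^0,\omega^1\rangle$ with $\omega^1\in\nabla\varphi(V)$. The point $\omega^1$ is not critical for $\langle\rho^0,\cdot\rangle|_E$. Hence, on an open neighborhood $E_1\subset\nabla\varphi(V)$ of $\omega^1$, equation (2.1) has a smooth solution $\omega'(\omega)\in E$ with $\omega'(\omega^1)=\omega^1$. A submersion has local right inverses. So, after shrinking $E_1$, every smooth mapping into $E_1$ is admissible, and so is its composition with $\omega'(\cdot)$.

Take a rational $\rho^1\in V$ with $\nabla\varphi(\rho^1)\in E_1$. The matrix $D^2\varphi(\rho^1)$ is positive semidefinite and nonzero. For a suitable small rational $\rho^2$, the curve $b$ therefore lies in $E_1$ and $\langle\rho^2,b(\cdot)\rangle$ is strictly increasing. Scaling and shifting $\langle\rho^2,\cdot\rangle$ gives $\iota$. This proves (a) and provides $b'$.

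Finally, take a rational segment $v^0+[-1,1]v^1\subset\pi(E_1)$ with $v^1\ne0$, and put $\Gamma(\lambda):=\omega(v^0+\lambda v^1)$. This curve consists of exposed points, so $\psi:=\xi\circ\Gamma$ is not affine for some coordinate function $\xi$. Passing to a rational subsegment gives $\psi''(0)\ne0$. Let $L:=\pi^{-1}(v^0+\mathbb Rv^1)$, and choose $\tau$ with $\pi\omega=v^0+\tau(\omega)v^1$ on $L$. Then (c) holds, and the rest of (b) follows because $\pi$ is injective on $E_0$. □

DEFINITION 2.2. *Let $N\ge4$ and $J=\{\pm1,\dots,\pm N\}$. A* linkage *is a list of rational affine equations*
$$a_i(\omega):=\beta_{i0}-\sum_{j\in J}\langle\beta_{ij},\omega_j\rangle=0,\qquad i=1,\dots,m,$$
*in unknowns $\omega_j\in\mathbb R^e$. The list must include the coordinates of all equations $\omega_j=\omega_{-j}$, and (2.1) for the pairs $(\omega_1,\omega_3)$ and $(\omega_2,\omega_4)$. Its* configuration set *is*
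$$\Sigma:=\{(p,\omega)\in Q_1\times E^J\mid a_i(\omega)=0\ \forall i,\ \omega_1=b(p_1),\ \omega_2=b(p_2)\}.$$
*A* motion *is a family $\omega_j=\nabla\varphi\circ\rho_j$, $j\in J$, with smooth $\rho_j:Q_2\to V$ and $\rho_{\pm j}(p)=\rho(p_j)$ for $j=1,2$. A motion need not satisfy the equations.*

The terminology is borrowed from the universality theory of planar linkages [12], in which unit vectors are coupled by linear equations.

## 3. The constraint system associated with a linkage.

### 3.1. Construction.

Given a linkage, choose $\nu$ so large that
$$\binom{\nu+d-1}{d}>(1+2Ne)\binom{3\nu+2N+d+1}{d-1}.\tag{3.1}$$
This is possible because the two sides have degrees $d$ and $d-1$ in $\nu$.

The variables are $x=(z,w,y)$, with $z=(z_0,z_1,z_2)$, $w=(s,\sigma)$ and $y\in\mathbb R^J$. Here $s=(s^1,s^2,s^3)\in(\mathbb R^\nu)^3$. The vector $\sigma$ consists of $\sigma_1,\sigma_2$ and of variables $\sigma_{ih\alpha}$, where $1\le i\le m$, $1\le h\le3$ and $\alpha\in\mathbb N_0^\nu$, $|\alpha|=d$. Put
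$$F_i(w):=\sum_{h,\alpha}\sigma_{ih\alpha}(s^h)^\alpha,\qquad r_0:=\sum_iF_i\beta_{i0},\qquad r_j:=\sum_iF_i\beta_{ij}+P_j,$$
where $P_{\pm j}:=\pm\sigma_jz_0^{k-2}(z_0\rho^1+z_j\rho^2)$ for $j=1,2$, and the other $P_j$ are zero. The associated $K$-system $g(x)\in C$ is
$$(y_j,r_j)\in K\quad(j\in J),\qquad\sum_jy_j\le r_0,\tag{3.2}$$
$$|z_1|\le z_0,\qquad|z_2|\le z_0,\qquad\|w\|_\infty\le z_0^k,\tag{3.3}$$
$$\Big(\sum_jy_j\Big)^2=0.\tag{3.4}$$
Each bound on an absolute value stands for two scalar inequalities.

### 3.2. A sufficient condition for the existence of a subregular realization.

PROPOSITION 3.1. *For every motion $\omega$, the system (3.2)–(3.4) has a $C^{2k-2}$ realization with the following properties.*

1. *It is subregular if $(p,\omega(p))\in\Sigma$ for all $p\in Q_1$.*
2. *It is subregular in the direction $((1,\bar p),0,0)$, where $\bar p\in Q_1$, if $(p,\omega(p))\in\Sigma$ for all $p\in Q_1$ near $\bar p$.*

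*Proof.* For $t:=z_0>0$ put $p:=(z_1,z_2)/t$, $W:=w/t^k$ and $B_j:=\sum_iF_i(W)\beta_{ij}$. Set $m_{\pm j}:=3\pm\sigma_j/t^k$ for $j=1,2$, and $m_j:=3$ otherwise. For $p\in Q_2$ and $\|W\|_\infty\le2$ we have $m_j\in[1,5]$ and
$$r_j+3t^{2k-1}\rho_j(p)=t^{2k-1}\big(m_j\rho_j(p)+t^{d^2}B_j\big).$$
By homogeneity and Taylor's formula, for small $|t|$,
$$\sum_j\varphi(m_j\rho_j+t^{d^2}B_j)=3\sum_j\varphi(\rho_j)+t^{d^2}\sum_j\langle\omega_j,B_j\rangle+t^{2d^2}\vartheta(t,p,W)$$
with a smooth function $\vartheta$. In the leading term the contributions of $\sigma_1,\sigma_2$ cancel, since $\rho_j=\rho_{-j}$ for $j=1,2$.

In any dimension, let $\chi$ be a smooth cutoff that equals $1$ on $\{\|\cdot\|_\infty\le1\}$ and has support in $\{\|\cdot\|_\infty<2\}$. Define
$$\begin{aligned}
\tilde r_j&:=r_j+3t^{2k-1}\chi(p)\rho_j(p),\\
\tilde r_0&:=r_0+\chi(p)\Big(3t^{2k-1}\sum_j\varphi(\rho_j(p))+t^{k(2k-2)+1}\chi(W)\vartheta(t,p,W)\Big),
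\end{aligned}$$
and let the added terms be zero for $z_0\le0$.

A partial derivative with respect to $x$ lowers the power of $t$ by at most $1$ in the added terms without $W$, and by at most $k$ in the last term. So all derivatives of the added terms up to order $2k-2$ are $O(t)$. These terms are therefore $C^{2k-2}$, with zero Taylor polynomial of order $k$. We obtain a realization by using $\tilde r_j,\tilde r_0$ in (3.2), keeping (3.3), and replacing (3.4) by $(\sum_jy_j-\tilde r_0)^2=0$.

Since $2k-1+2d^2=k(2k-2)+1$, at small points with $z_0>0$ that satisfy (3.3) we have
$$\tilde r_0-\sum_j\varphi(\tilde r_j)=\sum_ia_i(\omega(p))F_i(w).\tag{3.5}$$
In case 1 the left side thus vanishes at all small points satisfying (3.3), trivially so if $z_0=0$.

Let $x$ be small, with residual $\delta$. Replace $z_0$ by $\max\{z_0,0\}$, and then truncate $z_1,z_2,w$ so that (3.3) holds. This moves $x$ by $O(\delta)$. At the new point each difference $y_j-\varphi(\tilde r_j)$ is at least $-O(\delta)$, and by (3.5) their sum is at most $O(\delta)$. Hence all of them are $O(\delta)$. Setting $y_j:=\varphi(\tilde r_j)$ gives a feasible point, which proves (1.1).

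In case 2 the same argument applies to small $x$ whose direction is close to the given one, because the truncated point has $p$ near $\bar p$. □

### 3.3. A necessary condition for the existence of a subregular realization.

PROPOSITION 3.2. *Suppose that (3.2)–(3.4) has a subregular $C^k$ realization. Then for every $\varepsilon>0$ there is a continuous mapping $\omega:Q_{1/2}\to\Omega^J$ with $\operatorname{dist}((p,\omega(p)),\Sigma)<\varepsilon$ for all $p$.*

*Proof. Step 1: an exact identity.* Use the first components of the realized $K$-constraints as new coordinates $y_j$. This $C^k$ change of variables agrees with the identity to order $k$, so it preserves the Taylor polynomial and subregularity.

Let $\tilde r=(\tilde r_0,(\tilde r_j))$ be the functions that now occur in (3.2), let $\tilde q$ be the function in (3.4), and let $S$ be the feasible set. These functions may depend on all variables. Their derivatives vanish at $0$, so on a small ball they have an arbitrarily small Lipschitz constant $\eta$.

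We regard the $K$-constraints as inequalities $\varphi(\tilde r_j)\le y_j$, and write $\operatorname{res}(x)$ for the sum of the violations of all inequalities. Since $|\tilde q(x)|\le\eta\operatorname{dist}(x,S)$, the residual of the equation can be absorbed in the left side of (1.1). Thus, with a new constant $\kappa$,
$$\operatorname{dist}(x,S)\le\kappa\operatorname{res}(x)\quad\text{near }0.\tag{3.6}$$
In particular, the inequalities imply $\tilde q=0$. Since $\partial^2\tilde q/\partial y_1^2\ne0$ near $0$, no point near $0$ satisfies all inequalities strictly.

By the contraction principle, the equations $y_j=\varphi(\tilde r_j(z,w,y))$ have a unique small solution $Y(z,w)$. It is $1$-Lipschitz, and $Y(0)=0$. For small $t_0$ let
$$U:=\{(z,w)\mid0<z_0<t_0,\ |z_1|,|z_2|<\tfrac34z_0,\ \|w\|_\infty<\tfrac12z_0^k\}.$$
Let $(z,w)\in U$ and $x=(z,w,Y(z,w))$. The Taylor remainders at $x$ are $o(z_0^k)$, so the realized inequalities (3.3) hold strictly.

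Put $\Delta:=\tilde r_0-\sum_j\varphi(\tilde r_j)$. If $\Delta(x)>0$, increasing all $y_j$ by the same small amount makes every inequality strict, which is impossible. If $\Delta(x)<0$, then $\operatorname{res}(x)=-\Delta(x)$. As $\Delta\ge0$ on $S$, (3.6) gives $\operatorname{res}(x)\le O(\eta)\kappa\operatorname{res}(x)$, which is also impossible. Hence
$$\sum_jY_j(z,w)=\tilde r_0(z,w,Y(z,w))\quad\text{on }U.\tag{3.7}$$

*Step 2: an auxiliary program.* For $(z,w)\in U$, small $y$ and $\omega\in\Omega^J$, consider
$$\text{minimize }\ \tilde r_0(z,w,y)-\sum_jy_j\quad\text{subject to}\quad y_j=\langle\omega_j,\tilde r_j(z,w,y)\rangle,\ j\in J.\tag{3.8}$$
The objective is nonnegative at feasible points. Indeed, $v:=Y(z,w)-y$ satisfies
$$v_j\ge\langle\omega_j,\tilde r_j(z,w,Y)-\tilde r_j(z,w,y)\rangle\ge-O(\eta)\|v\|_1.$$
Thus $\sum_jv_j\ge(1-O(\eta))\|v\|_1$. By (3.7) the objective is at least $\sum_jv_j-\eta\|v\|_1\ge0$.

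It follows that $(x,\omega)$ solves (3.8) whenever $x=(z,w,Y(z,w))$ and
$$\omega\in\Lambda(x):=\prod_{j\in J}\partial\varphi(\tilde r_j(x)).$$
The constraints of (3.8) have an invertible derivative with respect to $y$. So the classical first and second order necessary conditions apply to the Lagrangian
$$\mathcal L=\tilde r_0-\sum_jy_j+\sum_j\theta_j\big(y_j-\langle\omega_j,\tilde r_j\rangle\big).$$

From now on $o(\cdot)$ refers to $t:=z_0\downarrow0$ and is uniform in all other data. Stationarity in $y$ gives $\theta_j=1+o(1)$. With $r^*:=(1,(-\theta_j\omega_j))$ and $\beta_i:=(\beta_{i0},(\beta_{ij}))$, stationarity in $\sigma$ gives
$$\Big\langle r^*,\frac{\partial\tilde r}{\partial\sigma_{ih\alpha}}(x)\Big\rangle=0,\qquad\text{while}\qquad\langle r^*,\beta_i\rangle=a_i(\omega)+o(1).\tag{3.9}$$

*Step 3: the equations of the linkage hold approximately outside a set of codimension three.* Fix $\varepsilon'>0$, and set $z_0=t$ and $\sigma=0$. For $\zeta=(z_1,z_2,s)$ with $|z_1|,|z_2|\le t/2$ and $\|s\|_\infty<t^k/2$, let $x(\zeta)$ be the corresponding point of the graph of $Y$. Call $\zeta$ *$i$-bad* if $|a_i(\omega)|>\varepsilon'$ for some $\omega\in\Lambda(x(\zeta))$.

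Choose a finite set $\mathcal V$ of unit vectors in $\mathbb R^\nu$ such that $\|\mu\|:=\max_{\mathcal V}|\mu|$ is a norm on the forms of degree $d$. For such a form $\mu$, with coefficients $\mu_\alpha$, consider
$$\Psi_{ih\mu}:=\sum_\alpha\mu_\alpha\frac{\partial\tilde r}{\partial\sigma_{ih\alpha}}.$$
We regard it as a $C^d$ mapping of the $3\nu+2N+2$ variables $(\zeta,y)$, with $1+2Ne$ components. Its derivatives of order $d$ differ from those of $\mu(s^h)\beta_i$ by $o(1)\|\mu\|$.

By (3.1), for every $\zeta,i,h$ there is a form $\mu_h$ of norm one such that all derivatives of $\Psi_{ih\mu_h}$ of orders $0,\dots,d-1$ vanish at $x(\zeta)$. Since $Y$ is Lipschitz, Taylor's formula gives, for every $\hat\zeta=(\hat z_1,\hat z_2,\hat s)$ in the same range,
$$\Psi_{ih\mu_h}(x(\hat\zeta))=\mu_h(\hat s^h-s^h)\beta_i+o(1)\|\hat\zeta-\zeta\|^d.$$
If $\hat\zeta$ is $i$-bad, then (3.9) at $x(\hat\zeta)$ yields
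$$\max_h|\mu_h(\hat s^h-s^h)|\le o(1)\|\hat\zeta-\zeta\|^d.\tag{3.10}$$

Choose $v^h\in\mathcal V$ with $|\mu_h(v^h)|=1$, and assign to $(\zeta,i)$ the three-dimensional subspace
$$\Pi:=\{0_{\mathbb R^2}\}\times\mathbb Rv^1\times\mathbb Rv^2\times\mathbb Rv^3.$$
On unit vectors of $\Pi$ we have $\max_h|\mu_h|\ge3^{-d/2}$. Forms of norm one are uniformly Lipschitz on the unit ball. So for small $t$, (3.10) implies
$$\operatorname{dist}(\hat\zeta-\zeta,\Pi)\ge c_0\|\hat\zeta-\zeta\|,$$
where $c_0>0$ depends only on $\mathcal V$ and $d$.

We now use the familiar cone criterion for rectifiability, cf. [14, Ch. 15]. On the set of $i$-bad points with the same assigned $\Pi$, the orthogonal projection onto $\Pi^\perp$ has a Lipschitz inverse. There are finitely many pairs $(i,\Pi)$, so the bad points lie in finitely many Lipschitz images of subsets of $\mathbb R^{3\nu-1}$. Their $s$-components thus form a null set in $\mathbb R^{3\nu}$, and we can choose $s$ such that no $(z_1,z_2,s)$ is bad.

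As $\varepsilon'$ was arbitrary, along a sequence $t\downarrow0$ we can choose $s=s(t)$ such that the sets $\Lambda_t(p):=\Lambda(x(tp,s(t)))$ satisfy
$$a_i(\omega)=o(1)\quad\text{for all }i,\ p\in Q_{1/2},\ \omega\in\Lambda_t(p).\tag{3.11}$$

*Step 4: dependence on the direction.* Let $\omega$ be an extreme point of $\Lambda_t(p)$. This set is a product of faces, so $\omega\in E^J$. Fix $j\in\{1,2\}$. By (3.11), Lemma 2.1(b) and compactness, $\omega_j\in E_0$ for small $t$.

Let $v$ be a unit tangent vector of $E$ at $\omega_j$. In (3.8), move $\omega_j$ along a curve in $E$ with velocity $v$ and uniformly bounded acceleration. Let $\sigma_j$ and $y$ vary as well, and fix everything else. The polynomial $r=(r_0,(r_j))$ is linear in $\sigma$ and independent of $y$. At our point, where $\sigma=0$, we therefore have
$$\tilde r=o(t^k),\quad D_y\tilde r=o(t^{k-1}),\quad\frac{\partial\tilde r}{\partial\sigma_j}=O(t^{k-1}),\quad\frac{\partial\tilde r_j}{\partial\sigma_j}=t^{k-1}(\rho(p_j)+o(1)).$$
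The second derivatives of $\tilde r$ with respect to $(\sigma_j,y)$ are $o(t^{k-2})$.

Take the tangent direction of the constraint manifold that has unit speed along the curve and $\dot\sigma_j=\pm t$. The linearized constraints give $\dot y=O(t^k)$. The second derivative of $\mathcal L$ in this direction is nonnegative, and by the estimates above it equals
$$\mp2t^k\langle v,\rho(p_j)\rangle+o(t^k).$$
Using both signs, as in the proof of Glaeser's inequality [10], we get $\langle v,\rho(p_j)\rangle=o(1)$. By Lemma 2.1(a) and (3.11), every cluster point of such pairs $(p,\omega)$ as $t\downarrow0$ lies in $\Sigma$. Hence $\operatorname{dist}((p,\omega),\Sigma)=o(1)$.

*Step 5: a continuous selection.* The set $\Lambda_t(p)$ is a product on which $\omega_j-\omega_{-j}=o(1)$ for all $j$. Its diameter is therefore $o(1)$. Moreover, $\Lambda_t$ is upper semicontinuous.

Following Cellina [4], cover $Q_{1/2}$ by finitely many relatively open sets $O_n\ni p^n$ on which $\Lambda_t(p)$ lies within distance $t$ of $\Lambda_t(p^n)$. Pick $\omega^n\in\Lambda_t(p^n)$ and combine these points by a subordinate partition of unity. The resulting continuous mapping has values in $\Omega^J$. Its value at $p$ is within $o(1)$ of every point of $\Lambda_t(p)$, so Step 4 completes the proof. □

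## 4. Application to necessary conditions for metric subregularity.

Put $q(p):=(\iota(b(p_1)),\iota(b(p_2)))$. By Lemma 2.1(a), $q$ has a continuous inverse on $Q_1$, with values in $Q_{1/2}$.

LEMMA 4.1. *Given a rational $\delta>0$ and a continuous function $\Theta:\mathbb R^2\times\mathbb R^n\to\mathbb R_+$ that is semialgebraic over $\mathbb Q$, one can compute a linkage with the following properties.*

1. *For every continuous $v:\mathbb R^2\to(-1,1)^n$ there is a motion with $(p,\omega(p))\in\Sigma$ at all $p\in Q_1$ for which $\Theta(q(p),v(q(p)))=0$.*
2. *If the associated $K$-system has a subregular $C^k$ realization, there is a continuous $v:Q_1\to\mathbb R^n$ with $\Theta(q,v(q))<\delta$ for all $q\in Q_1$.*

*Proof.* Let $R\ge1$ be an integer that bounds $|\iota|$ and $|\tau|$ on $\Omega$. A *circuit* is an expression built from the coordinates of $[-R,R]^{2+n}$ by rational affine combinations and applications of $\psi$, such that on this cube every argument of $\psi$ stays in $[-1,1]$.

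Circuits are dense in the continuous functions on the cube, by an argument familiar from neural networks, cf. [13]. Their closure is a linear space containing the affine functions. It is closed under squaring, because
$$\lambda^{-2}\big(\psi(\lambda f)+\psi(-\lambda f)-2\psi(0)\big)\to\psi''(0)f^2$$
uniformly as $\lambda\to0$. So the Stone–Weierstrass theorem applies. By enumerating expressions and testing them with Tarski's procedure, we find a circuit $f$ with
$$|f-\Theta|<\delta':=\delta/(2R+2)\quad\text{on the cube}.$$

A *gate* is a pair of new unknowns $(\omega,\omega')$ subject to (2.1) and $\omega\in L$. Its input is $\tau(\omega)$ and its output is $\xi(\omega)$. Start with $\omega_1,\dots,\omega_4$ and add the following.

- Add $n$ gates, and denote their inputs by $v_1,\dots,v_n$.
- For each occurrence of $\psi$ in $f(\iota(\omega_1),\iota(\omega_2),v)$, innermost first, add a gate. Equate its input to the argument, and replace the occurrence by its output. This turns $f$ into an affine expression.
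- Add a last gate, and equate this expression to $2\delta'$ times its input.

Adding the copies $\omega_{-j}$ and the equations required by Definition 2.2 gives a linkage.

On $\Sigma$, Lemma 2.1(b) shows inductively that the gates evaluate $f$ correctly. Hence $|f|\le2R\delta'$ and $\Theta(q(p),v)\le(2R+1)\delta'<\delta$ there. Since $v$ is an affine function of the unknowns, the inequality $\Theta<\delta$ persists near the compact set $\Sigma$. Proposition 3.2 and composition with $q^{-1}$ give property 2.

For property 1, let $P$ be the compact set of points $p$ in question. Approximate $v\circ q$ by a smooth $\hat v:Q_2\to(-1,1)^n$ such that $\Theta(q,\hat v)<\delta'$ on $P$. Then $|f(q,\hat v)|<2\delta'$ on $P$. So some smooth function $Q_2\to[-1,1]$ equals $f(q,\hat v)/(2\delta')$ on $P$, and we take it as the input of the last gate. All other inputs are determined by $(q,\hat v)$, and they are smooth with values in $[-1,1]$. Composing the inputs with $(\Gamma,\Gamma')$, using $(b,b')$ for $\omega_1,\dots,\omega_4$, and copying to negative indices gives the motion. □

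THEOREM 4.2. *Let Assumption 1 hold and let $k\ge2$. There is a computable sequence of $K$-systems $g_1,g_2,\dots$ of degree at most $k$ with the following properties.*

1. *Each $g_i$ either has a subregular $C^{2k-2}$ realization or has no subregular $C^k$ realization. The set of indices for which the second alternative holds is not recursively enumerable.*
2. *For each $i$ and each $u\ne0$, some $C^{2k-2}$ realization of $g_i$ is subregular in the direction $u$.*
3. *Each $g_i$ has a three-dimensional critical cone and satisfies the necessary conditions of [7, Thm. 3.4(2), Lemma 3.5].*

*In particular, for $k\le l\le2k-2$ it is undecidable whether a $K$-system has a subregular $C^l$ realization.*

*Proof.* By the Novikov–Boone theorem, there is a finite simplicial complex $T$ for which contractibility of edge loops is undecidable, see [3, §1]. The contractible edge loops are recursively enumerable, so the noncontractible ones are not. Embed $T$ in $(-1,1)^n$ with rational vertices. Fix a rational $\delta>0$ such that the open $\delta$-neighborhood of $T$ retracts onto $T$.

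Enumerate the edge loops as rational piecewise linear mappings $\gamma:\partial Q_1\to T$. Put
$$\begin{aligned}
\bar\gamma(q)&:=\min\{1,4\|q\|_\infty\}\,\gamma(q/\|q\|_\infty),\qquad\bar\gamma(0):=0,\\
\Theta(q,v)&:=\operatorname{dist}(v,T)+\max\{2\|q\|_\infty-1,0\}\,\|v-\bar\gamma(q)\|.
\end{aligned}$$
Let $g$ be the $K$-system obtained from Lemma 4.1 and §3.1. It is computable from $\gamma$.

If $\gamma$ is contractible, there is a continuous $v:\mathbb R^2\to T$ that equals $\bar\gamma$ for $\|q\|_\infty\ge\frac12$. Then $\Theta(q,v(q))\equiv0$. Lemma 4.1 and Proposition 3.1 give a subregular $C^{2k-2}$ realization.

Conversely, a subregular $C^k$ realization yields a continuous $v$ on $Q_1$ with $\Theta(q,v(q))<\delta$. The range of $v$ lies in the $\delta$-neighborhood of $T$. So do the segments from $v(q)$ to $\gamma(q)$ for $q\in\partial Q_1$. Applying the retraction shows that $\gamma$ is contractible in $T$. This proves assertion 1.

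The critical cone is
$$\mathcal C=\{u\mid Dg(0)u\in C\}=\{(z,0,0)\mid|z_1|,|z_2|\le z_0\}.$$
If $u\notin\mathcal C$, the residual of any realization is bounded below by a positive multiple of $\|x\|$ for small $x$ with direction near $u$. This gives subregularity in the direction $u$.

Otherwise $u$ is a positive multiple of $((1,\bar p),0,0)$ with $\bar p\in Q_1$. If $\|q(\bar p)\|_\infty<\frac12$, let $v$ be a constant in $T$, and otherwise let $v=\bar\gamma$. In both cases $\Theta(q,v(q))=0$ near $q(\bar p)$. Lemma 4.1 and the second part of Proposition 3.1 give assertion 2.

Finally, $\operatorname{dist}((y_j,0),K)$ is a positive multiple of $\max\{-y_j,0\}$. The linearized system is therefore subregular by Hoffman's bound [11]. Inspection of (3.2)–(3.4) shows that
$$tDg(0)u+\tfrac12t^2D^2g(0)(u,u)\in C\qquad(u\in\mathcal C,\ t\ge0).$$
Thus $u\mapsto\{D^2g(0)(u,u)\}$ is a bounded inner second order approximation mapping in the sense of [7, Def. 3.2]. With this mapping, [7, (3.9)] holds with $\rho=0$. This proves assertion 3. □

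COROLLARY 4.3. *Let $K$ and $k$ be as in Theorem 4.2, and consider a test that rejects certain $K$-systems. Assume one of the following.*

*(a) The test is an algorithm, possibly nonterminating, that never rejects a system with a subregular $C^{2k-2}$ realization.*

*(b) The test rejects a system only if there is a direction in which none of its $C^{2k-2}$ realizations is subregular.*

*Then the test fails to reject infinitely many $K$-systems that have no subregular $C^k$ realization.*

*Proof.* In case (a), the rejected indices form a recursively enumerable subset of the set in Theorem 4.2(1). If only finitely many systems were missed, adding them to the test would make that set recursively enumerable. In case (b), no $g_i$ is rejected, by Theorem 4.2(2). Infinitely many different $g_i$ have no subregular $C^k$ realization, by case (a) applied to the test that rejects nothing. □

*Remark 4.4.* Subregularity of a given $K$-system itself is a first order sentence over the reals, and hence decidable. The undecidability comes from the unknown remainder. The proof uses the equation (3.4), finite smoothness, and an unbounded number of variables and cone factors. It makes no assertion about $C^\infty$ data, systems without equations, or systems of fixed size.

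We close with a small example in which the remainder selects a multiplier.

*Example 4.5.* Let $k=2$, let $K$ be the Lorentz cone in $\mathbb R^3$, and let $\beta\in\mathbb R$. In the scalar variables $z,s,\sigma,y$ consider
$$(y,\sigma s,0)\in K,\qquad y\le\beta\sigma s,\qquad|s|,|\sigma|\le z^2,\qquad y^2=0.$$
The critical cone is the $z$-axis. As in Theorem 4.2(3), the necessary conditions of [7] hold for every $\beta$. However, a subregular $C^2$ realization exists if and only if $|\beta|\le1$.

If $|\beta|\le1$, add $|z|^3(\beta,\sqrt{1-\beta^2})$ to $(\sigma s,0)$. For $|s|,|\sigma|\le2z^2$ the norm of the sum is
$$|z|^3+\beta\sigma s+|z|^5\vartheta(|z|,s/z^2,\sigma/z^2)$$
with $\vartheta$ smooth, and the construction of Proposition 3.1 applies.

Conversely, Steps 1 and 2 in the proof of Proposition 3.2 apply to any subregular $C^2$ realization. The second order condition for (3.8) in $(s,\sigma)$, followed by the limit $z\downarrow0$, gives a point $(\omega',\omega'')$ of the unit disc for which the form $(\beta-\omega')\sigma s$ is positive semidefinite. Hence $\beta=\omega'$ and $|\beta|\le1$.
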